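# Local Conservation Decides Whether Physics-Informed Gaussian Process Regression Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear partial differential equation (PDE) can be solved by conditioning a Gaussian process (GP) on finitely many weighted residuals and boundary values. Error analyses of such solvers usually assume that the solution lies in the reproducing kernel Hilbert space of the prior. However, this assumption already fails for the Poisson equation with a constant source on a non-convex polygon. In this work, we determine what the posterior does without it. For Matérn priors and test functionals on a grid, we prove that the posterior mean has only two possible limits. If the test functionals form a partition of unity, the limit is the solution. Otherwise it is a least-squares solution in $H^2\cap H^1_0$, which depends neither on the test functionals nor on the smoothness or lengthscale of the prior. In particular, on the L-shaped domain, GP collocation converges to a function that is wrong almost everywhere, while its error estimate tends to zero. For unstructured quasi-uniform designs on polytopes, we show that (1) collocation *converges if and only if the solution lies in* $H^2$; (2) finite volume and finite element observations give *optimal rates outside the space of the prior*; and (3) finite volume observations give a *reliable error estimate*, which has the exact order of the error at corner singularities.

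## 1 Introduction

Most domains on which PDEs are solved in practice have corners and edges. Near a re-entrant corner, the solution of the Poisson equation typically has an unbounded gradient, however smooth the data are (Grisvard, 1985). For this reason the L-shaped domain is a standard test for numerical methods.

**Solving PDEs by conditioning.** A probabilistic solver places a GP prior on the solution and conditions it on the equation. The most common version observes the equation at points (Graepel, 2003; Cockayne et al., 2017; Raissi et al., 2017), and its mean is the symmetric kernel collocation solution (Fasshauer, 1997). Pförtner et al. (2022) extended this approach to arbitrary test functionals and to weak formulations. For each method of weighted residuals, they also constructed a prior whose posterior mean is the classical approximation. That prior changes with the discretization, so the construction does not describe the behavior of a prior fixed in advance.

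**Questions for a fixed prior.** Three questions arise once the solution is rougher than the prior.

- **(Q1)** *Convergence.* Does the posterior concentrate at the solution?
- **(Q2)** *Choice of information.* Do the test functionals affect only the speed of convergence, or also the limit?
- **(Q3)** *Calibration.* Does the posterior spread measure the actual error?

**Contribution.** We answer these questions for the Poisson equation on polytopes, Matérn priors and noise-free observations. Our main result is an *equivalence theorem* (Theorem 1): on a grid in a domain with a re-entrant corner, the solver is consistent exactly when its test functionals are locally conservative. We also identify the limit of every other such solver. Both halves extend to unstructured designs. Collocation fails precisely when the solution is not in $H^2$ (Theorem 2), and moving a fixed share of the points towards the corner does not help (Proposition 3.2). With the same prior, finite volume and finite element observations converge at optimal rates (Theorems 3 and 4). In the convergent case on polygons, the maximum likelihood error estimate is correct up to constants (Corollary 3.5). In the other case it tends to zero although the error does not.

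## 2 Background

### 2.1 The Poisson Equation on Polytopes

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded, connected, open polytope with Lipschitz boundary. We fix a triangulation of $\partial\Omega$ and call its $(d-1)$-simplices *facets* and its $(d-2)$-simplices *ridges*. A ridge is *re-entrant* if its interior dihedral angle $\omega$ exceeds $\pi$. Near such a ridge we use polar coordinates $(r,\theta)$, $0<\theta<\omega$, in the normal plane. The norm of $H^t(\Omega)$ is $\|\cdot\|_t$.

For $f\in L_2(\Omega)$, let $u\in H^1_0(\Omega)$ be the weak solution of $-\Delta u=f$. Put
$$W=H^2(\Omega)\cap H^1_0(\Omega),\qquad W_\infty=\{v\in C_c^\infty(\mathbb R^d): v=0\text{ on }\partial\Omega\}.$$
The following facts are classical for polygons (Grisvard, 1985). Appendix B proves them in the generality we need.

**Proposition 2.1.**

1. *The restrictions of functions in $W_\infty$ are dense in $W$, and $\|v\|_2\le C\|\Delta v\|_0$ on $W$.*
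2. *Let $f\ge0$, $f\ne0$, and let $x_0$ be a relative interior point of a re-entrant ridge. Then $u\ge c\,r^{\pi/\omega}\sin(\pi\theta/\omega)$ near $x_0$ for some $c>0$, and $u$ agrees with no element of $W$ near $x_0$. If $f=0$ near $x_0$, there is a matching upper bound.*

**Definition 2.2.** *The least-squares solution is $\tilde u=\operatorname{argmin}_{v\in W}\|f+\Delta v\|_0$.*

By the first part of the proposition, $\tilde u$ exists and is unique. It equals $u$ if and only if $u\in H^2(\Omega)$. The residual $f+\Delta\tilde u$ is orthogonal to $\Delta C_c^\infty(\Omega)$ and is therefore harmonic. Hence $u-\tilde u$ is real-analytic. If it does not vanish identically, it is nonzero almost everywhere in $\Omega$.

### 2.2 Methods of Weighted Residuals

A *design* consists of test measures $\psi_i$ and a set $Y$ of boundary points. Both depend on a mesh size $h\to0$, which is always assumed to be sufficiently small.

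**Assumption 1.** *There is a constant $R\ge1$, independent of $h$, with the following properties.*

1. *Each $\psi_i$ is a probability measure carried by a compact connected set $A_i\subset\Omega$ with $\operatorname{diam}A_i\le Rh$ and $\operatorname{dist}(A_i,\partial\Omega)\ge h/R$.*
2. *Every point of $\Omega$ is within $Rh$ of some $A_i$, and every ball of radius $h$ meets $A_i$ for at most $R$ indices $i$.*
3. *The set $Y\subset\partial\Omega$ is $h/R$-separated, and every point of every facet $F$ is within $Rh$ of $Y\cap F$.*

We write $\Psi q=(\int q\,d\psi_i)_i$ and $|g|_h^2=h^d\sum_ig_i^2$. The solver observes
$$\Psi(-\Delta v)=\Psi f,\qquad v|_Y=0. \tag{2.1}$$
These are $n\asymp h^{-d}$ conditions on $v$. Constants in $\lesssim$ and $\asymp$ never depend on $h$.

### 2.3 Gaussian Processes

Let $\nu>2$, $\kappa>0$, $s=\nu+d/2$ and $N=\lceil s\rceil$. Let $\mathbb H$ be $H^s(\mathbb R^d)$ with the norm
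$$\|v\|_{\mathbb H}^2=\int(\kappa^2+|\xi|^2)^s|\hat v(\xi)|^2\,d\xi,$$
where $\hat v$ is the unitary Fourier transform. Its reproducing kernel $k$ is a Matérn kernel with smoothness $\nu$ and lengthscale proportional to $1/\kappa$. The prior is $\mathrm u\sim\mathcal{GP}(0,\sigma^2k)$. It has $C^2$ paths, so Theorem 1 of Pförtner et al. (2022) gives a Gaussian posterior.

Call $v\in\mathbb H$ *feasible* if it satisfies the observations, and let $\mathcal N_h$ be the space of feasible functions for $f=0$. The posterior mean $m_h$ is the feasible function of least norm, and it is orthogonal to $\mathcal N_h$ (Wendland, 2005, Chapter 16). The posterior covariance is $\sigma^2$ times the reproducing kernel of $\mathcal N_h$.

We set $\sigma^2$ to its maximum likelihood value $\|m_h\|_{\mathbb H}^2/n$. The *error estimate* of the solver is the posterior spread
$$\varrho_h=\big(\mathbb E\big[\|\mathrm u-m_h\|_1^2\mid\text{observations}\big]\big)^{1/2}.$$

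## 3 The Limit of the Posterior

### 3.1 An Equivalence Theorem

Let $\psi$ be a probability measure on a closed ball $A$ centered at the origin, with characteristic function $\chi_\psi(\xi)=\int e^{i\xi\cdot y}d\psi(y)$. We impose the usual stability condition on its integer translates:
$$\text{for every }\vartheta\in\mathbb R^d\text{ there is }k\in\mathbb Z^d\text{ with }\chi_\psi(\vartheta+2\pi k)\ne0. \tag{3.1}$$
The *grid design* generated by $\psi$ consists of the images $\psi_j$ of $\psi$ under $y\mapsto h(j+y)$, for all $j\in\mathbb Z^d$ such that $h(j+A)$ lies in $\Omega$ at distance at least $h$ from $\partial\Omega$. The set $Y$ is arbitrary subject to Assumption 1. Point masses give collocation, uniform measures on boxes give subdomain methods, and B-splines give Galerkin test functions.

**Theorem 1.** *Let $f\in C(\overline\Omega)$ and let $\psi$ generate a grid design. Then $\varrho_h\to0$ and, in $H^1(\Omega)$,*
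$$\lim_{h\to0}m_h=\begin{cases}u&\text{if }\sum_{j\in\mathbb Z^d}\psi(\cdot-j)\text{ is Lebesgue measure},\\[2pt] \tilde u&\text{otherwise.}\end{cases}$$
*In particular, if $\Omega$ has a re-entrant ridge, the following are equivalent:*

1. *the translates of $\psi$ form a partition of unity;*
2. *$m_h\to u$ for every $f\in C(\overline\Omega)$;*
3. *$m_h\to u$ for $f=1$.*

A partition of unity makes the method locally conservative, since the residual then has zero integral against every sum of test functions and these sums leave no gaps. Averaging alone is not enough. Averages over boxes of side $h$ lead to $u$, whereas averages over boxes of side $0.99h$ with the same centers lead to $\tilde u$.

The next two sections treat the two cases without a grid. They use the scaled norm
$$\|r\|_{(h)}=\sum_{j=0}^Nh^j\|D^jr\|_{L_2(\mathbb R^d)}.$$

### 3.2 Leaky Information Operators

**Definition 3.1.** *A design satisfying Assumption 1 is leaky if for every vector $g$ there is $w\in H^N(\mathbb R^d)$ with $\Psi\Delta w=g$ and $\|w\|_{(h)}\lesssim h^2|g|_h$.*

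In a leaky design, any data can be explained by ripples of height $h^2$. Collocation at $h/R$-separated points $x_i$ is leaky: take
$$w=h^2\sum_ig_i\,b\big((\cdot-x_i)/h\big), \tag{3.2}$$
where $b$ is smooth, is supported in the ball of radius $1/(3R)$, and satisfies $b(0)=0$ and $\Delta b(0)=1$.

**Theorem 2.** *Let the design be leaky and $f\in C(\overline\Omega)$.*

1. *The means satisfy $\|m_h\|_2\lesssim\|f\|_\infty$.*
2. *If $u\in H^2(\Omega)$, then $\|u-m_h\|_2\to0$. Otherwise $\liminf_{h\to0}\|u-m_h\|_0>0$.*
3. *In both cases, $\varrho_h\lesssim h\sqrt{\log(1/h)}\,\|f\|_\infty$.*

Thus, if $u\notin H^2(\Omega)$, the posterior probability of a fixed $L_2$-ball around the true solution tends to zero. The usual response to a corner singularity is to add points near the corner. The next result shows that this does not remove the failure. It does not require Assumption 1.

**Proposition 3.2.** *Let $\Omega$ be a non-convex polygon, and let $f\in C_c^\infty(\Omega)$ with $f\ge0$ and $f\ne0$. There are $c,p,h_0>0$ with the following property. Let $m$ be the posterior mean for collocation at any finite sets $X\subset\Omega$ and $Y\subset\partial\Omega$. If the fill distances of $X$ in $\Omega$ and of $Y\cap F$ in each facet $F$ are at most $h\le h_0$, then*
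$$\|u-m\|_0\ge c\,(h^2\,\#X)^{-p}.$$

The error is therefore bounded below whenever the fill distances have the optimal order $(\#X)^{-1/2}$, wherever the remaining points are placed.

**Remark 3.3.** *The $H^2$ bound, and hence the failure for solutions outside $H^2$, persists in the following settings.*

1. *The lengthscale is chosen from the data in any way, subject to $\kappa_0\le\kappa\le1/h$ for a fixed $\kappa_0>0$.*
2. *The kernel is a tensor product of one-dimensional Matérn kernels with $\nu\ge5/2$, as proposed for strong solutions by Pförtner et al. (2022). Here $\Omega$ is the domain of Section 3.4, $f\in C^\infty(\overline\Omega)$, and we collocate at $h\mathbb Z^2\cap\overline\Omega$ with $1/h\in\mathbb N$.*
3. *The equation is $-\Delta u+\tau(u)=f$ with continuous $\tau$, and $m_h$ is the minimum-norm estimator of Chen et al. (2021) at points as in (3.2). Here we assume that the $m_h$ are uniformly bounded, as they would be if they converged uniformly.*

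### 3.3 Conservative Information Operators

**Definition 3.4.** *A design satisfying Assumption 1 is conservative if the following hold.*

1. *Each $\psi_i$ equals $p_i\,dx/\int p_i$, where $0\le p_i\le1$, $\int p_i\gtrsim h^d$, and $\sum_ip_i=1$ almost everywhere on $\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>Rh\}$.*
2. *For every vector $g$ there is $r\in H^N(\mathbb R^d)$ with $\Psi r=g$ and $\|r\|_{(h)}\lesssim|g|_h$.*

The second condition expresses uniform linear independence. The main example is the vertex-centered finite volume method on a shape-regular, quasi-uniform triangulation. There the $p_i$ are the indicators of the barycentric dual cells of the interior vertices, and $r$ consists of one bump in each cell.

**Theorem 3.** *Let the design be conservative, let $f\in L_2(\Omega)$, and put*
$$E_h(u)=\inf\big\{\|u-v\|_1+h\|\Delta(u-v)\|_0+h^{s-1}\|v\|_{\mathbb H}:\ v\in\mathbb H,\ v|_Y=0\big\}.$$

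1. *We have $\|u-m_h\|_1+\varrho_h\lesssim E_h(u)\to0$.*
2. *If $u\in H^t(\Omega)$ with $1\le t\le s$, then $E_h(u)\lesssim h^{t-1}(\|u\|_t+\|f\|_0)$.*
3. *We have $\varrho_h\asymp h^{s-1}\|m_h\|_{\mathbb H}$. If $f\in H^{s-2}(\Omega)$, then*
$$\|u-m_h\|_1\lesssim\varrho_h+h^{s-1}\|f\|_{s-2}.$$

The rate $h^{t-1}\asymp n^{-(t-1)/d}$ is the best worst-case order obtainable from $n$ linear observations. The last inequality shows that the posterior spread is a reliable a posteriori estimator up to a data term. It assumes no smoothness of the solution.

Finite element test functions allow rough coefficients and rough sources as well. The next theorem concerns the weak-form solver with an infinite-dimensional trial space of Pförtner et al. (2022, Section 3.3.1).

**Theorem 4.** *Let $B$ be a bilinear form that is bounded on $H^1(\Omega)\times H^1_0(\Omega)$ and coercive on $H^1_0(\Omega)$. Let $V_h\subset H^1_0(\Omega)$ be the continuous piecewise linear functions on a shape-regular, quasi-uniform triangulation with boundary vertices $Y$. Let $\nu>1$ and $u\in H^1_0(\Omega)$. Condition the prior on $\mathrm u|_Y=0$ and on $B[\mathrm u,\phi]=B[u,\phi]$ for all $\phi\in V_h$. Then*
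$$\|u-m_h\|_1+\varrho_h\lesssim\inf\big\{\|u-v\|_1+h^{s-1}\|v\|_{\mathbb H}:\ v\in\mathbb H,\ v|_Y=0\big\}\to0.$$
*If $u\in H^t(\Omega)$ with $1\le t\le s$, the infimum is $\lesssim h^{t-1}\|u\|_t$.*

### 3.4 Case Study: A Uniformly Heated L-Shaped Plate

At corner singularities, the error estimate of a conservative solver is sharp in both directions.

**Corollary 3.5.** *Let $\Omega$ be a non-convex polygon with largest angle $\omega$. Let $f\in H^{s-2}(\Omega)$ with $f\ge0$ and $f\ne0$. For every conservative design,*
$$\|u-m_h\|_1\asymp\varrho_h\asymp h^{\pi/\omega}.$$

Take $\Omega=(-1,1)^2\setminus([0,1]\times[-1,0])$ and $f=1$. The temperature $u$ is smooth in $\Omega$ and continuous on $\overline\Omega$. It satisfies every observation in (2.1) exactly, so no solver receives false data. Nevertheless, for every $\nu>2$ and every lengthscale, the outcomes differ as follows.

| Residual observed | Limit of $m_h$ | $H^1$ error | Error estimate $\varrho_h$ |
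|---|---|---|---|
| at grid points | $\tilde u$ | $\asymp1$ | $\lesssim h\sqrt{\log(1/h)}$ |
| on boxes of side $ah$, $0<a<1$ | $\tilde u$ | $\asymp1$ | $\lesssim h\sqrt{\log(1/h)}$ |
| on boxes of side $h$ | $u$ | $\asymp h^{2/3}$ | $\asymp h^{2/3}$ |

On fine grids, the two inconsistent solvers report a smaller error than the consistent one.

### 3.5 Related Work

Convergence of symmetric collocation for solutions in the reproducing kernel Hilbert space goes back to Franke and Schaback (1998). The same assumption underlies the nonlinear theory (Chen et al., 2021; Bacchetta et al., 2026) and the rates for greedy point selection of Wenzel et al. (2022). For interpolation, Narcowich et al. (2006) removed it by comparing the interpolant with a smooth function that has the same data. We use that device throughout. Theorem 2 shows that, for collocation, the corresponding extension ends at $H^2$.

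The closest work on rough solutions is by Baptista et al. (2025). They minimize a regularized weak residual and prove convergence as the discretization is refined and the regularization is removed. Kleikamp and Wenzel (2024) treat singular solutions by energy minimization in kernel spaces. Our results concern exact conditioning. Werschulz (1991) showed that minimum-norm reconstruction from finite element information has optimal worst-case order, which corresponds to the endpoint $t=s$ of Theorem 4. Weiland et al. (2024) found experimentally that finite volume observations outperform collocation. Theorem 1 shows that the two can have different limits. Karvonen et al. (2020) studied maximum likelihood scaling for interpolation of deterministic functions.

Wrong limits on non-convex domains are known for nodal Maxwell elements (Costabel and Dauge, 2002) and for the splitting of the hinged plate equation (Nazarov and Sweers, 2007). There the cause is the choice of function space. Here $\mathbb H$ is dense in $H^1(\Omega)$, and one prior succeeds or fails according to what it observes. To our knowledge, this dependence and the limit $\tilde u$ have not been established before.

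Our proofs also use the lowest-order condition of Strang and Fix (1973), the oscillating test functions of homogenization (Murat and Tartar, 1997), and the Miranda–Talenti identity. Smears and Süli (2013) use a discrete form of that identity for discontinuous finite elements.

## 4 Bounding Second Derivatives from Boundary Observations

The negative results rest on the following estimate. It needs neither convexity nor exact boundary conditions.

**Theorem 5.** *Let $s\ge3$ and $s>d/2$. Suppose that every point of every facet $F$ is within $Rh$ of $Y\cap F$. If $v\in H^s(\mathbb R^d)$ vanishes on $Y$, then*
$$\|v\|_{H^j(F)}\lesssim h^{s-1/2-j}\|v\|_{H^s(\mathbb R^d)}\qquad(j=0,1,2), \tag{4.1}$$
$$\|v\|_2\lesssim\|\Delta v\|_0+h^{s-2}\|v\|_{H^s(\mathbb R^d)}. \tag{4.2}$$

Informally, the dichotomy is a comparison of costs in the norm of the prior. In a leaky design, ripples fit any bounded data at cost $h^{2-s}$. By (4.2), a function with bounded data and this cost is bounded in $H^2$. Resolving a planar singularity $r^\alpha$ down to scale $h$ costs $h^{1+\alpha-s}$, which is larger exactly when $\alpha<1$. The posterior then places a source between the observations that cancels the singularity. Conservation raises the cost of such a source to $h^{1-s}$, which makes the singularity the cheaper explanation.

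## 5 Conclusion

For a fixed Matérn prior, the test functionals determine which function a physics-informed GP learns. Conservative observations give the weak solution at the optimal rate, with a reliable error estimate. Collocation, like every other non-conservative stable grid design, gives a least-squares solution instead, and the posterior spread does not reveal the difference.

The results assume noise-free conditioning and kernels of finite smoothness. They do not cover a fixed nugget or the squared exponential kernel. Proposition 3.2 leaves open the behavior of collocation designs with $h^2\#X\to\infty$, and the convergence theorems do not cover graded meshes.

## Appendix A. Sobolev Space Estimates

Let $G\subset\mathbb R^k$ be a bounded Lipschitz domain. We use the following known results.

**(S1)** Stein's operator extends $H^t(G)$ boundedly to $H^t(\mathbb R^k)$ for all $t\ge0$ simultaneously, and the usual interpolation inequalities hold. Traces satisfy $\|v\|_{L_2(\partial G)}^2\lesssim\|v\|_{L_2(G)}\|v\|_{H^1(G)}$. For $t>1/2$, restriction to a hyperplane maps $H^t$ to $H^{t-1/2}$. For $v\in H^1_0(G)$, the $L_2$ norm of $v$ on the boundary strip of width $\varepsilon$ is $\lesssim\varepsilon\|\nabla v\|_{L_2(G)}$.

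**(S2)** (Arcangéli et al., 2007, Theorem 4.1.) Let $t>k/2$, and let the finite set $X\subset\overline G$ have sufficiently small fill distance $\delta$. For integers $0\le j<t$,
$$\|D^jv\|_{L_2(G)}\lesssim\delta^{t-j}\|v\|_{H^t(G)}+\delta^{k/2-j}\Big(\sum_{x\in X}v(x)^2\Big)^{1/2}.$$

**(S3)** Let $t>k/2$. Let the sets $A_i\subset\overline G$ have diameter $\lesssim h$, with boundedly many meeting any ball of radius $h$. Extension and the scaled Sobolev embedding give
$$h^k\sum_i\sup_{A_i}v^2\lesssim\|v\|_{L_2(G)}^2+h^{2t}\|v\|_{H^t(G)}^2.$$

**(S4)** (Edmunds and Triebel, 1996, Section 3.3.) For $t>1$, the $j$th singular value of $H^t(G)\to H^1(G)$ is $\asymp j^{-(t-1)/k}$.

**(S5)** (Boundary Harnack principle; Ancona, 1978.) Two positive harmonic functions in $G$ that vanish continuously on $\partial G$ near $x_0\in\partial G$ have a ratio bounded above and below near $x_0$.

**(S6)** (Grisvard, 1985, Chapter 4.) On a polygon, if $f\in L_2(\Omega)$, then $u=u_0+\sum_lc_lZ_l$ with $u_0\in W$. The sum runs over the re-entrant corners, and $Z_l$ is $r^{\pi/\omega_l}\sin(\pi\theta/\omega_l)$ times a radial cutoff that equals one near the corner.

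Two consequences for designs will be used repeatedly. Since $A_i$ is connected, $\int r\,d\psi_i=r(x_i)$ for some $x_i\in A_i$ whenever $r$ is continuous. As $s-2>d/2$, (S2) gives
$$\|r\|_0\lesssim|\Psi r|_h+h^{s-2}\|r\|_{s-2}. \tag{A.1}$$
Moreover, $|\Psi q|_h\lesssim\|q\|_\infty$. Applying (S3) to smooth uniform approximations of $q$ therefore gives
$$\limsup_{h\to0}|\Psi q|_h\lesssim\|q\|_0\qquad\text{for }q\in C(\overline\Omega). \tag{A.2}$$

## Appendix B. Proofs for Sections 2 and 4

**Proof of Theorem 5.** The trace of $v$ on $F$ lies in $H^{s-1/2}(F)$, so (S2) gives (4.1). With $\beta=h^{s-2}\|v\|_{H^s(\mathbb R^d)}$, this reads $\|v\|_{H^j(F)}\lesssim h^{3/2-j}\beta$.

The field $(D^2v)\nabla v-(\Delta v)\nabla v$ has divergence $|D^2v|^2-(\Delta v)^2$. On a facet with outer normal $\eta$ and tangential gradient $\nabla_F$, its normal component is $\nabla_F\partial_\eta v\cdot\nabla_Fv-\partial_\eta v\,\Delta_Fv$. We apply the divergence theorem in $\Omega$ and integrate by parts on each facet:
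$$\|D^2v\|_0^2-\|\Delta v\|_0^2=\sum_F\Big(2\int_F\nabla_F\partial_\eta v\cdot\nabla_Fv-\int_{\partial F}\partial_\eta v\,\partial_\mu v\Big). \tag{B.1}$$
Here $\mu$ is the outer normal of $F$ within its hyperplane. The identity extends from smooth functions to $H^3$ by density.

Interpolation gives $\|v\|_3\lesssim h^{-1}(\|v\|_2+\beta)$. Hence $\|D^2v\|_{L_2(\partial\Omega)}\lesssim h^{-1/2}(\|v\|_2+\beta)$ by (S1). Since $\|\nabla_Fv\|_{L_2(F)}\lesssim h^{1/2}\beta$, the facet integrals in (B.1) are $\lesssim\beta(\|v\|_2+\beta)$.

Each ridge belongs to two facets $F$ and $F'$. If they are coplanar, the two ridge integrals cancel. Otherwise their tangent spaces span $\mathbb R^d$, so $|\nabla v|\lesssim|\nabla_Fv|+|\nabla_{F'}v|$ on the ridge. By (S1) on $F$,
$$\|\nabla_Fv\|_{L_2(\partial F)}^2\lesssim\|v\|_{H^1(F)}\|v\|_{H^2(F)}\lesssim\beta^2,$$
and likewise for $F'$. The ridge integrals are thus $\lesssim\beta^2$.

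No nonzero affine function vanishes on $\partial\Omega$, so compactness gives $\|v\|_2\lesssim\|D^2v\|_0+\|v\|_{L_2(\partial\Omega)}$. Altogether $\|v\|_2^2\lesssim\|\Delta v\|_0^2+\beta\|v\|_2+\beta^2$, which implies (4.2). ∎

**Proof of Proposition 2.1.** Let $\rho$ be the distance to the union $\Sigma$ of the ridges. Put $\lambda(t)=1/(t|\log t|)$, which decreases on $(0,1/e)$. We first show that every $v\in W$ satisfies
$$\int_{\Omega\cap\{\rho<1/8\}}\big(|\nabla v|^2+v^2/\rho^2\big)\lambda(\rho)^2<\infty. \tag{B.2}$$
For the gradient term, extend $\nabla v$ to $H^1(\mathbb R^d)$. Then apply the planar Hardy inequality $\int_{|y|<1/e}w^2\lambda(|y|)^2\lesssim\|w\|^2_{H^1(\mathbb R^2)}$ in the planes normal to the affine hull of each ridge.

For the second term, extend $v$ by zero. It vanishes on a fixed fraction of each ball centered on $\Sigma$. Poincaré's inequality on a cover by such balls gives
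$$\int_{\{\rho<t\}}v^2\lesssim t^2\int_{\{\rho<2t\}}|\nabla v|^2.$$
Take $t=2^{-j}$, multiply by $2^{4j}j^{-2}$, and sum over $j\ge3$. This bounds the second term by $\int_{\{\rho<1/4\}}|\nabla v|^2\lambda(\rho)^2$, which is finite by the Hardy inequality.

*Part 1.* Let $\rho_*\asymp\rho$ be a regularized distance, so that $|D^j\rho_*|\lesssim\rho^{1-j}$. Let $\zeta$ be smooth, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. The cutoff $\zeta_l=\zeta(l^{-1}\log(1/\rho_*))$ vanishes near $\Sigma$. It satisfies $|\nabla\zeta_l|\lesssim\lambda(\rho)$ and $|D^2\zeta_l|\lesssim\lambda(\rho)/\rho$, and the supports of these derivatives shrink to $\Sigma$. By (B.2) and dominated convergence, $\zeta_lv\to v$ in $H^2(\Omega)$.

A partition of unity splits $\zeta_lv$ into pieces supported in interior balls or in half-balls on flat parts of $\partial\Omega$. We reflect the latter oddly and convolve all pieces with a radial mollifier. This gives approximants in $W_\infty$. For $v\in W_\infty$, letting $h\to0$ in (4.2) gives $\|v\|_2\lesssim\|\Delta v\|_0$, which extends to $W$ by density.

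*Part 2.* Put $\alpha=\pi/\omega<1$. The function $u$ is superharmonic and positive in $\Omega$. In the intersection of $\Omega$ with a small ball around $x_0$, it dominates the positive harmonic function with the same boundary values, and it equals that function if $f=0$ there. By (S5), that function is comparable to $r^\alpha\sin\alpha\theta$ near $x_0$. Finally, $\int_0r^{2\alpha-3}|\log r|^{-2}dr=\infty$, so the lower bound is incompatible with (B.2). ∎

## Appendix C. Proofs for Section 3

Fix a smooth cutoff $\zeta_h$ with $|D^j\zeta_h|\lesssim h^{-j}$. It equals one at points of $\Omega$ at distance at least $h/(2R)$ from $\partial\Omega$, and it is supported in $\Omega$ at distance at least $h/(4R)$ from $\partial\Omega$. Multiplying a function by $\zeta_h$ makes it vanish on $Y$ and does not change its image under $\Psi\Delta$.

Let $J:\mathbb H\to H^1(\Omega)$ be the restriction map, and let $\sigma_j$ be the singular values of $J|_{\mathcal N_h}$. The constructions below fit arbitrary interior data by functions that vanish on $\partial\Omega$, so the $n$ observations are linearly independent. Expanding the posterior in an orthonormal basis of $\mathcal N_h$, and using (S4) with the min-max principle, gives
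$$\varrho_h^2=\frac{\|m_h\|_{\mathbb H}^2}{n}\sum_j\sigma_j^2,\qquad(j+n)^{-(s-1)/d}\lesssim\sigma_j\lesssim j^{-(s-1)/d}. \tag{C.1}$$
In particular, $\sum_{j>n}\sigma_j^2\asymp h^{2s-2-d}$.

### C.1 Leaky Designs

**Proof of Theorem 2.** Let $S_hg$ be the function of least $\mathbb H$-norm with $\Psi(-\Delta S_hg)=g$ and $S_hg|_Y=0$. Then $m_h=S_h\Psi f$. With $w$ from Definition 3.1, the function $-\zeta_hw$ is a competitor, and its norm is $\lesssim h^{-s}\|w\|_{(h)}\lesssim h^{2-s}|g|_h$. By (A.1), $\|\Delta S_hg\|_0\lesssim|g|_h$. Theorem 5 now gives
$$\|S_hg\|_2+h^{s-2}\|S_hg\|_{\mathbb H}\lesssim|g|_h. \tag{C.2}$$
This proves part 1. The same two estimates give
$$\|e\|_2\lesssim h^{s-2}\|e\|_{\mathbb H}\qquad\text{for }e\in\mathcal N_h. \tag{C.3}$$

*Part 2.* If a subsequence of $m_h$ converges to $u$ in $L_2$, then $u\in H^2(\Omega)$ by weak compactness. Conversely, let $v\in W_\infty$. The function $e=v-S_h\Psi(-\Delta v)$ is the orthogonal projection of $v$ onto $\mathcal N_h$, so $\|e\|_2\to0$ by (C.3). Since $m_h-v=S_h\Psi(f+\Delta v)-e$, (C.2) and (A.2) give
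$$\limsup_{h\to0}\|m_h-v\|_2\lesssim\|f+\Delta v\|_0.$$
If $u\in H^2(\Omega)$, Proposition 2.1 lets us take $v\to u$ in $H^2(\Omega)$.

*Part 3.* By (C.3) and (S4) with $t=2$, we have $\sigma_j\lesssim h^{s-2}j^{-1/d}$. Hence $\sum_j\sigma_j^2\lesssim h^{2s-2-d}\log(1/h)$. By (C.2), $\|m_h\|_{\mathbb H}^2/n\lesssim h^{d+4-2s}\|f\|_\infty^2$. Insert both bounds in (C.1). ∎

**Proof of Proposition 3.2.** Write $L=\lceil(2\#X)^{1/2}\rceil$ and note that $hL\gtrsim1$. We construct a feasible function of norm $\lesssim L^{s-2}$.

*Step 1: sources with smooth solutions.* Fix a closed square $Q\subset\Omega$. Choose $r_0$ so small that the closed discs of radius $3r_0$ around the vertices are disjoint, meet $\Omega$ in sectors, and avoid $Q\cup\operatorname{supp}f$. Let $\Omega'$ be the connected set obtained from $\Omega$ by removing the closed discs of radius $2r_0$.

Let $q$ be smooth and supported in $Q\cup\operatorname{supp}f$, and let $u_q\in H^1_0(\Omega)$ solve $-\Delta u_q=q$. In a sector of angle $\omega$, separation of variables gives
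$$u_q=\sum_{j\ge1}c_j(q)\,r^{j\pi/\omega}\sin(j\pi\theta/\omega).$$
Computing $c_j(q)$ on the arc $r=2r_0$ by means of the Green function shows that $c_j(q)=\int qS$ for some $S$ that is harmonic in $\Omega'$. Let $\mathcal S$ be the finite-dimensional span of these functions, over all vertices and all $j$ with $j\pi/\omega\le N$.

If $q\perp\mathcal S$, only exponents greater than $N$ remain in the series. We use the series near the vertices, reflection along the edges, and interior regularity elsewhere. This gives $\|u_q\|_s\lesssim\|q\|_{s-2}$.

*Step 2: a source between the points.* Divide $Q$ into $L^2$ equal squares. At least half of them have no point of $X$ in their interior. Place in each such square a rescaled copy of a fixed nonnegative smooth bump, and let $b_X$ be the sum. We choose the bump so that $b_X\ge1$ on a set of area at least $|Q|/8$.

Nonzero elements of $\mathcal S$ are analytic in $\Omega'$ and vanish only on null sets. By compactness, the area of $\{x\in Q:|S(x)|<\varepsilon\}$ tends to zero with $\varepsilon$, uniformly over $S\in\mathcal S$ with $\|S\|_{L_2(Q)}=1$. Hence $\int b_XS^2\gtrsim\|S\|_{L_2(Q)}^2$ on $\mathcal S$, uniformly in $X$.

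There is therefore $S\in\mathcal S$ of bounded norm such that $q=f-b_XS$ is orthogonal to $\mathcal S$. We have $q=f$ on $X$ and $\|q\|_{s-2}\lesssim L^{s-2}$. An extension of $u_q$ is feasible, so $\|m\|_{\mathbb H}\lesssim L^{s-2}$. Applying (S2) to $f+\Delta m$ and then Theorem 5 gives
$$\|m\|_2\lesssim M:=(hL)^{s-2}.$$

*Step 3: the lower bound.* At a re-entrant corner, put $\alpha=\pi/\omega$ and fix $\gamma\in(\alpha,1)$. By Proposition 2.1 there is $c_1>0$ with the following property for small $t$. The sector $\{r<t\}$ contains two sets of area $\gtrsim t^2$, with $u\ge c_1t^\alpha$ on the first and $u\le c_1t^\alpha/2$ on the second.

Since $H^2(\Omega)\subset C^\gamma(\overline\Omega)$, the oscillation of $m$ on the sector is $\lesssim Mt^\gamma$. It is at most $c_1t^\alpha/4$ if $t$ is a small multiple of $M^{-1/(\gamma-\alpha)}$. Then $|u-m|\ge c_1t^\alpha/8$ throughout one of the two sets. Thus $\|u-m\|_0\gtrsim M^{-(1+\alpha)/(\gamma-\alpha)}$. ∎

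**Proof of Remark 3.3.** *Part 1.* The proof of (C.2) uses the prior only through $\|v\|_{H^s(\mathbb R^d)}\lesssim\|v\|_{\mathbb H}\lesssim h^{-s}\|v\|_{(h)}$. These inequalities are uniform for $\kappa_0\le\kappa\le1/h$.

*Part 2.* The space of the kernel is $H^t(\mathbb R)\otimes H^t(\mathbb R)\subset H^t(\mathbb R^2)$ with $t=\nu+1/2\ge3$. Extend $f$ to $C_c^\infty(\mathbb R^2)$. The function $-(h/2\pi)^2(1-\cos(2\pi x_1/h))f(x)$ is feasible and has norm $\lesssim h^{2-t}$, so $m_h$ obeys the same bound.

The residual $r=f+\Delta m_h$ vanishes at a vertex of every grid cell in $\Omega$. For $t>3$, (S2) gives $\|r\|_0\lesssim1$. For $t=3$, the fundamental theorem of calculus in each variable gives $\|r\|_0\lesssim h\|\nabla r\|_0+h^2\|\partial_1\partial_2r\|_0\lesssim1$. Now apply Theorem 5 with $s=t$.

*Part 3.* The function (3.2) with $g_i=\tau(0)-f(x_i)$ satisfies the nonlinear constraints, so $\|m_h\|_{\mathbb H}\lesssim h^{2-s}$. The values $\Delta m_h(x_i)=\tau(m_h(x_i))-f(x_i)$ are bounded. Apply (A.1) and Theorem 5. ∎

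### C.2 Conservative Designs

**Lemma C.1.** *Let $\nu>1$, let $Y$ be $h/R$-separated, and let $u\in H^1_0(\Omega)\cap H^t(\Omega)$ with $1\le t\le s$. There is $v\in\mathbb H$ with $v|_Y=0$ and*
$$\|u-v\|_j\lesssim h^{t-j}\|u\|_t\quad(0\le j\le t),\qquad\|v\|_{H^j(\mathbb R^d)}\lesssim h^{t-j}\|u\|_t\quad(t\le j\le s).$$

**Proof.** Extend $u$ to $H^t(\mathbb R^d)$ and truncate its Fourier transform at $|\xi|=1/h$. The result $v_0$ satisfies both estimates. Since $u$ has zero trace, (S1) gives $\|v_0\|_{L_2(\partial\Omega)}\lesssim h^{t-1/2}\|u\|_t$. By (S3) on each facet,
$$h^{d-1}\sum_{y\in Y}v_0(y)^2\lesssim h^{2t-1}\|u\|_t^2.$$
Subtract disjoint bumps of width $\asymp h$ and heights $v_0(y)$, centered at the points $y\in Y$. Their sum has $H^j(\mathbb R^d)$ norm $\lesssim h^{t-j}\|u\|_t$ for $0\le j\le s$. ∎

**Lemma C.2.** *Let $\nu>1$, and suppose that $\|e\|_1\lesssim h^{s-1}\|e\|_{\mathbb H}$ on $\mathcal N_h$. Then $\varrho_h\asymp h^{s-1}\|m_h\|_{\mathbb H}$, and every feasible $v$ satisfies*
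$$\|u-m_h\|_1+\varrho_h\lesssim\|u-v\|_1+h^{s-1}\|v\|_{\mathbb H}.$$

**Proof.** The hypothesis gives $\sigma_j\lesssim h^{s-1}$, so $\sum_j\sigma_j^2\asymp h^{2s-2-d}$. The first claim follows from (C.1). For the second, use $\|m_h\|_{\mathbb H}\le\|v\|_{\mathbb H}$ and apply the hypothesis to $v-m_h\in\mathcal N_h$. ∎

**Proof of Theorem 3.** *Step 1: conservation gains one power of $h$.* We claim that
$$\|q\|_{-1}\lesssim h\|q\|_0\qquad\text{if }q\in L_2(\Omega)\text{ and }\Psi q=0. \tag{C.4}$$
Extend $\phi\in H^1_0(\Omega)$ by zero, and let $c_i$ be its mean on a ball of radius $Rh$ containing $A_i$. Since $\int qp_i=0$,
$$\int q\phi=\int q\Big[\Big(1-\sum_ip_i\Big)\phi+\sum_ip_i(\phi-c_i)\Big].$$
The first term in the bracket is supported in the boundary strip of width $Rh$. By (S1) and Poincaré's inequality on the balls, the bracket has $L_2$ norm $\lesssim h\|\phi\|_1$. This proves (C.4).

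*Step 2: an a posteriori bound.* Let $f\in H^{s-2}(\Omega)$ and let $v$ be feasible. By (C.4) and (A.1),
$$\|f+\Delta v\|_{-1}\lesssim h^{s-1}(\|f\|_{s-2}+\|v\|_{\mathbb H}).$$
The trace of $v$ is continuous across ridges, so (4.1) bounds it in $L_2(\partial\Omega)$ and $H^1(\partial\Omega)$. Interpolation gives $\|v\|_{H^{1/2}(\partial\Omega)}\lesssim h^{s-1}\|v\|_{\mathbb H}$. Well-posedness of the Dirichlet problem yields
$$\|u-v\|_1\lesssim h^{s-1}(\|f\|_{s-2}+\|v\|_{\mathbb H}). \tag{C.5}$$
For $f=0$ this is the hypothesis of Lemma C.2. That lemma and (C.5) with $v=m_h$ prove part 3.

*Step 3: making an approximant feasible.* Let $f\in L_2(\Omega)$. Take any $v$ admitted in the definition of $E_h(u)$, and let $E$ be the corresponding value. The residual $q=f+\Delta v$ satisfies $\|q\|_{-1}+h\|q\|_0\lesssim E$. The densities of the $\psi_i$ are $\lesssim h^{-d}$, so $|\Psi q|_h\lesssim\|q\|_0$. Definition 3.4 provides $r$ with $\Psi r=\Psi q$ and $\|r\|_{(h)}\lesssim E/h$. Applying (C.4) to $r-q$ gives $\|r\|_{-1}\lesssim E$.

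Let $z\in H^1_0(\Omega)$ solve $-\Delta z=r$, so that $\|z\|_1\lesssim E$. We apply interior elliptic estimates to $\nabla z$ on balls of radius $\asymp h$ covering $\operatorname{supp}\zeta_h$. For $1\le j\le N$, they give
$$h^{j-1}\|D^jz\|_{L_2(\operatorname{supp}\zeta_h)}\lesssim\|z\|_1+h\|r\|_{(h)}\lesssim E.$$
On the support of $\nabla\zeta_h$, the $L_2$ norm of $z$ is $\lesssim hE$ by (S1). The product rule and interpolation now give $\|\zeta_hz\|_1+h^{s-1}\|\zeta_hz\|_{\mathbb H}\lesssim E$. The function $v+\zeta_hz$ is feasible, so Lemma C.2 yields $\|u-m_h\|_1+\varrho_h\lesssim E$.

Density of $C_c^\infty(\Omega)$ in $H^1_0(\Omega)$ gives $E_h(u)\to0$, which completes part 1. For part 2, take $v$ from Lemma C.1. Bound $\|\Delta(u-v)\|_0$ by a multiple of $\|u-v\|_2$ if $t\ge2$, and of $\|f\|_0+\|v\|_2$ otherwise. ∎

**Proof of Theorem 4.** *Step 1: stability.* Let $e\in\mathcal N_h$. Its nodal interpolant $I_he$ lies in $V_h$, so $B[I_he,I_he]=B[I_he-e,I_he]$. Coercivity gives $\|e\|_1\lesssim\|e-I_he\|_1$.

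On the reference simplex, the $H^s$ norm modulo affine functions is equivalent to the sum of the $H^2$ and $H^s$ seminorms. Since $s>\max(2,d/2)$, scaling gives
$$\|e-I_he\|_1\lesssim h\|e\|_2+h^{s-1}\|e\|_s.$$
By interpolation, $h\|e\|_2\le\varepsilon\|e\|_1+C_\varepsilon h^{s-1}\|e\|_s$. Taking $\varepsilon$ small verifies the hypothesis of Lemma C.2.

*Step 2: smooth functions with prescribed data.* Let $P_h:H^1(\Omega)\to V_h$ be defined by $B[P_hv,\phi]=B[v,\phi]$ for $\phi\in V_h$. These projections are uniformly bounded.

Fix a small $\delta>0$. Given $w\in V_h$, multiply it by a cutoff that vanishes within $2\delta h$ of $\partial\Omega$, equals one beyond $3\delta h$, and has gradient $\lesssim1/(\delta h)$. Convolve the product with a radial mollifier of radius $\delta h$, and call the result $Mw\in C_c^\infty(\Omega)$.

The mollifier reproduces affine functions. Hence $Mw=w$ except within $4\delta h$ of the element boundaries, a set that occupies a fraction $\lesssim\delta$ of each element. On this set, $|\nabla Mw|$ is bounded by a multiple of the maximum of $|\nabla w|$ on nearby elements. The multiple is independent of $\delta$ because $w=0$ on $\partial\Omega$. Therefore
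$$\|w-P_hMw\|_1\lesssim\|w-Mw\|_1\lesssim\delta^{1/2}\|w\|_1.$$
For a sufficiently small fixed $\delta$, the map $P_hM$ has a uniformly bounded inverse on $V_h$. Moreover, $\|Mw\|_1+h^{s-1}\|Mw\|_{\mathbb H}\lesssim\|w\|_1$.

For $v\in\mathbb H$ with $v|_Y=0$, the function $v+M(P_hM)^{-1}P_h(u-v)$ is feasible. Lemma C.2 gives the stated bound. Convergence follows by density of $C_c^\infty(\Omega)$, and the rates follow from Lemma C.1. ∎

**Proof of Corollary 3.5.** Put $\alpha=\pi/\omega$ and use the decomposition (S6). The functional $E_h$ is subadditive, and $E_h(u_0)\lesssim h$ by Theorem 3. For a singular function $Z$ with exponent $\alpha'\in[\alpha,1)$, let $v$ be $Z$ times a smooth radial cutoff that is zero for $r<h$ and one for $r>2h$. Then $v=0$ on $\partial\Omega$. Since $Z$ is harmonic near the corner, direct differentiation and interpolation give
$$\|Z-v\|_1+h\|\Delta(Z-v)\|_0+h^{s-1}\|v\|_s\lesssim h^{\alpha'}.$$
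Extending $v$ to $\mathbb R^d$ gives $E_h(u)\lesssim h^\alpha$. Theorem 3 yields both upper bounds, together with $\|m_h\|_{\mathbb H}\lesssim h^{\alpha+1-s}$.

By Proposition 2.1, the coefficient in (S6) at the largest angle is nonzero. Let $T$ be the sector of radius $\delta h$ at that corner, and let $P$ range over polynomials of degree less than $N$. Scaling and the Bramble–Hilbert lemma give
$$\inf_P\|\nabla(u-P)\|_{L_2(T)}\ge c(\delta h)^\alpha-C\delta h,$$
$$\inf_P\|\nabla(m_h-P)\|_{L_2(T)}\lesssim(\delta h)^{s-1}\|m_h\|_{\mathbb H}\lesssim\delta^{s-1}h^\alpha.$$
Since $s-1>\alpha$, a small fixed $\delta$ gives $\|u-m_h\|_1\gtrsim h^\alpha$. Part 3 of Theorem 3 then gives $\varrho_h\gtrsim h^\alpha$. ∎

### C.3 Proof of Theorem 1

*Step 1: every grid design is conservative or leaky.* Let $\mu$ be a continuous function that satisfies (3.1) in place of $\chi_\psi$. By compactness, there is a finite set $\Lambda\subset\mathbb Z^d$ such that $w_\Lambda(\vartheta)=\sum_{k\in\Lambda}|\mu(\vartheta+2\pi k)|^2$ is bounded below on $[-\pi,\pi]^d$. Given data $g$, extended by zero to $\mathbb Z^d$, put
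$$r(x)=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\frac{\sum_jg_je^{-ij\cdot\vartheta}}{w_\Lambda(\vartheta)}\sum_{k\in\Lambda}\overline{\mu(\vartheta+2\pi k)}\,e^{i(\vartheta+2\pi k)\cdot x}\,d\vartheta.$$
This function is band-limited, and $\|r\|_{H^N(\mathbb R^d)}\lesssim\|g\|_{\ell_2}$. For $\mu=\chi_\psi$ it satisfies $\int r(j+y)\,d\psi(y)=g_j$. Hence $\operatorname{Re}r(\cdot/h)$ verifies the second condition of Definition 3.4.

If the translates of $\psi$ sum to Lebesgue measure, then $\psi$ has a density with values in $[0,1]$. The design is conservative, and Theorem 3 applies.

Otherwise, Poisson summation shows that $\chi_\psi(2\pi k)\ne0$ for some $k\ne0$. Then $\mu(\xi)=-|\xi|^2\chi_\psi(\xi)$ also satisfies (3.1), and for this choice $\int\Delta r(j+y)\,d\psi(y)=g_j$. The function $h^2\operatorname{Re}r(\cdot/h)$ shows that the design is leaky. We assume this case from now on.

By Theorem 2 and (C.2), we have $\varrho_h\to0$, $\|m_h\|_2\lesssim1$ and $\|m_h\|_{\mathbb H}\lesssim h^{2-s}$. Let $m$ be the weak $H^2(\Omega)$ limit of a subsequence. By (4.1), $m\in W$. It suffices to prove
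$$\int_\Omega(f+\Delta m)\,\Delta\phi=0\qquad\text{for all }\phi\in W_\infty. \tag{C.6}$$
Indeed, Proposition 2.1 then gives $m=\tilde u$, and compactness gives convergence of the whole family in $H^1(\Omega)$.

*Step 2: what the observations imply.* Fix $g\in C_c^\infty(\Omega)$. Put $e_k(x)=e^{2\pi ik\cdot x/h}$ and
$$a_k=\int g\,\Delta m_h\,\overline{e_k}\,dx.$$
Up to normalization, the $a_k$ are among the Fourier coefficients of $g\Delta m_h$ on a torus whose side is a multiple of $h$ and of order one. Therefore
$$\sum_k|k|^{2s-4}|a_k|^2\lesssim h^{2s-4}\|g\Delta m_h\|_{H^{s-2}(\mathbb R^d)}^2\le C_g.$$
Since $2s-4-d=2(\nu-2)>0$, the Cauchy–Schwarz inequality gives $\sum_{|k|>K}|a_k|\le C_gK^{2-\nu}$.

Poisson summation gives $h^d\sum_j(g\Delta m_h)(hj+x)=\sum_ka_ke_k(x)$. We set $x=hy$ and integrate against $\psi$:
$$h^d\sum_j\int g\,\Delta m_h\,d\psi_j=\sum_k\chi_\psi(2\pi k)\,a_k.$$
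For small $h$, only indices of the design contribute on the left. Replacing $g$ by $g(hj)$ in the $j$th integral changes the left side by $O(h)$, by (S3) applied to $\Delta m_h$. By (2.1), the left side thus tends to $-\int gf$. Also, $a_0\to\int g\Delta m$. Hence
$$\Big|\int g\,(f+\Delta m)\Big|\le\limsup_{h\to0}\Big|\sum_{0<|k|\le K}\chi_\psi(2\pi k)\,a_k\Big|+C_gK^{2-\nu}. \tag{C.7}$$

*Step 3: the $a_k$ are inner products in $\mathbb H$.* For fixed $k\ne0$ and $\eta=2\pi k$, we claim that
$$h^{2s-2}\langle m_h,ge_k\rangle_{\mathbb H}+|\eta|^{2s-2}a_k\to0, \tag{C.8}$$
with the inner product antilinear in its second argument. By Plancherel's theorem, the left side equals
$$\int\big[h^{2s-2}(\kappa^2+|\xi|^2)^s-|\eta|^{2s-2}|\xi|^2\big]\,\hat m_h(\xi)\,\overline{\hat g(\xi-\eta/h)}\,d\xi.$$
Put $T=h^2(\kappa^2+|\xi|^2)$. By the Cauchy–Schwarz inequality and $\|m_h\|_{\mathbb H}\lesssim h^{2-s}$, this integral is bounded by a multiple of the $L_2$ norm of
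$$\big(T^{s/2}-|\eta|^{2s-2}|h\xi|^2T^{-s/2}\big)\,\hat g(\xi-\eta/h).$$
Where $|\xi-\eta/h|\le h^{-1/2}$, both $T$ and $|h\xi|^2$ equal $|\eta|^2+O(h^{1/2})$, so the first factor is $O(h^{1/2})$. Elsewhere that factor is bounded by a polynomial in $|\xi-\eta/h|$, while $\hat g$ decays rapidly. This proves (C.8).

*Step 4: what minimality implies.* Define the real function $w_h$ and the constant $c_K$ by
$$w_h=-h^2g\sum_{0<|k|\le K}\overline{\chi_\psi(2\pi k)}\,|2\pi k|^{2-2s}e_k,\qquad c_K=\sum_{0<|k|\le K}|\chi_\psi(2\pi k)|^2|2\pi k|^{4-2s}.$$
The constants $c_K$ are bounded in $K$, because $2s-4>d$. Differentiation gives $\int\Delta w_h\,d\psi_j=c_K\int g\,d\psi_j+O(h)$, uniformly in $j$.

Let $\phi\in W_\infty$ and $z_h=w_h-c_K\phi$. Since $h^{2s-4}\langle m_h,\phi\rangle_{\mathbb H}=O(h^{s-2})$, (C.8) gives
$$h^{2s-4}\langle m_h,z_h\rangle_{\mathbb H}=\sum_{0<|k|\le K}\chi_\psi(2\pi k)\,a_k+o(1).$$
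The function $z_h$ vanishes on $Y$, so $z_h-S_h\Psi(-\Delta z_h)$ lies in $\mathcal N_h$ and is orthogonal to $m_h$. By (C.2) and (A.2),
$$\limsup_{h\to0}h^{2s-4}|\langle m_h,z_h\rangle_{\mathbb H}|\lesssim\limsup_{h\to0}|\Psi\Delta z_h|_h\lesssim\|g-\Delta\phi\|_0,$$
with constants independent of $g$, $\phi$ and $K$. We insert this in (C.7) and let $K\to\infty$:
$$\Big|\int g\,(f+\Delta m)\Big|\lesssim\|g-\Delta\phi\|_0.$$
Letting $g\to\Delta\phi$ in $L_2(\Omega)$ proves (C.6).

Finally, if $\Omega$ has a re-entrant ridge and $f=1$, then $u\ne\tilde u$ by Proposition 2.1. This gives the stated equivalences. ∎
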